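# Tight Approximation Thresholds for Minimum Cost Input-Output Selection in Structured Systems with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest selection of inputs and outputs that leaves a structured system without structurally fixed modes under a complete feedback pattern. Moothedath, Chaporkar and Belur split this problem into two covering problems and a matching problem. They obtained an $O(\log n)$ approximation for $n$ states, which has the optimal order on unrestricted networks. We determine how far the guarantee improves when the open-loop network has no $K_t$ minor. For every fixed $t$ and $\varepsilon>0$, ratio $2+\varepsilon$ is achievable in polynomial time, and ratio $1+1/e+\varepsilon$ is achievable for unit costs. Our main result is that neither constant can be lowered for all $t$. For every $\varepsilon>0$ there is a $t$ for which ratio $2-\varepsilon$, and for unit costs ratio $1+1/e-\varepsilon$, is NP-hard. All three sub-problems of the hard instances can be solved exactly in polynomial time. We also show that, unless P = NP, there is no polynomial time approximation scheme even for planar networks with bounded degree and unit costs.

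## I. Introduction

Let $\bar A\in\{\star,0\}^{n\times n}$, $\bar B\in\{\star,0\}^{n\times m}$ and $\bar C\in\{\star,0\}^{p\times n}$ be the zero patterns of a plant $\dot x=Ax+Bu$, $y=Cx$. A *realization* is a real triple $(A,B,C)$ that vanishes wherever the patterns do. For a set $I$ of inputs and a set $J$ of outputs, $B_I$ and $C_J$ denote the corresponding columns and rows. Throughout, the feedback pattern is *complete*: any selected output may be fed to any selected input.

**Definition 1.** The pair $(I,J)$ has *no structurally fixed modes* (SFMs) if, for some realization, no complex number is an eigenvalue of $A+B_IKC_J$ for every real $K$.

This is the condition for generic arbitrary pole placement by dynamic feedback. Each input and output has a nonnegative rational cost, and $c(\cdot)$ denotes total cost. We assume that selecting everything leaves no SFMs.

**Problem 1.** Find a pair $(I,J)$ with no SFMs that minimizes $c(I)+c(J)$.

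Write $c^\star$ for the optimum. The algorithm of Moothedath, Chaporkar and Belur [1] takes the union of solutions to three sub-problems: accessibility, sensability and disjoint cycles. The first two are set cover problems, and the third is solved exactly by matching. Both the ratio $O(\log n)$ and the logarithmic lower bound of [1] come from set cover.

It is observed in [1] that the ratio can be much better on practical systems. We ask how much better it can be on sparse networks where set cover itself is easy. The *network* of a system is the simple undirected graph on its states, inputs and outputs, with edges given by the nonzero entries of $\bar A$, $\bar B$ and $\bar C$. Feedback links are not part of it. We consider networks with no $K_t$ minor. For suitable $t$, these include the planar networks and the networks on any fixed surface.

**Theorem 1.** For every $\varepsilon>0$ there is a $t$ such that, on networks with no $K_t$ minor, it is NP-hard to approximate Problem 1

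1. within $2-\varepsilon$ for general costs, and
2. within $1+1/e-\varepsilon$ when all costs equal one.

Both statements hold on instances whose three sub-problems can be solved exactly in polynomial time.

**Theorem 2.** Fix $t$ and $\varepsilon>0$. On networks with no $K_t$ minor, Problem 1 has deterministic polynomial time algorithms with ratio

1. $2+\varepsilon$ for general costs, and
2. $1+1/e+\varepsilon$ when all costs equal one.

The first algorithm is the three-way split of [1] with a better set cover routine. So for general costs, that split is optimal over the family of all excluded minors, unless P = NP. For unit costs the split can still lose a factor tending to 2, and the second algorithm avoids this loss.

The number $t$ in Theorem 1 depends on $\varepsilon$, and we do not determine the best ratio for an individual $t$. For planar networks, Theorem 3 shows that it is bounded away from one unless P = NP.

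Section II collects known results. Section III encodes a coloured covering problem in a plant with an excluded minor. Sections IV and V prove Theorems 1 and 2. Section VI treats special cases, and Section VII concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The open-loop digraph has edges $x_j\to x_i$, $u_j\to x_i$ and $x_j\to y_i$ for $\bar A_{ij}=\star$, $\bar B_{ij}=\star$ and $\bar C_{ij}=\star$, respectively. A *source component* is a strongly connected component of the state digraph that no other state enters. In [1] these are called non-top linked components.

An input *covers* a source component if it has an edge into it. An input set is a *cover* if it covers every source component. The *incidence graph* $H$ joins each input to the source components that it covers. It is a minor of the network.

Let $\mu(I)$ be the largest number of states that can be assigned distinct in-neighbours among the states and the inputs in $I$. Put
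$$r(I)=\mu(I)-\mu(\emptyset),\qquad d=n-\mu(\emptyset).$$
Then $r$ is the rank function of a contraction of a transversal matroid. In particular it is monotone and submodular, and it can be evaluated by bipartite matching. Call $I$ *spanning* if $r(I)=d$. The same notions are defined for outputs by reversing all edges.

**Proposition 1** ([2]–[4]). The pair $(I,J)$ has no SFMs if and only if each of $I$ and $J$ is a spanning cover.

Indeed, under complete feedback the fixed modes are the uncontrollable or unobservable modes [2]. Being a spanning cover is the criterion for structural controllability [3], [4], and dually for structural observability. Both properties are generic.

The first two sub-problems of [1] ask for cheapest covers. The third asks for cheapest spanning sets on both sides, since by the Mendelsohn–Dulmage theorem the two spanning conditions together are equivalent to its disjoint cycle condition.

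We use three further results. A *label cover* instance consists of a bipartite graph with sides $G,G'$, alphabets $\Sigma,\Sigma'$, and a map $\psi_{gg'}:\Sigma\to\Sigma'$ for every edge. A labelling $\Lambda$ satisfies the edge $gg'$ if $\psi_{gg'}(\Lambda(g))=\Lambda(g')$.

**Proposition 2** ([5], [6], in the regular form of [7, Section 2]).

(a) For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. This holds when every clause has three distinct variables and every variable occurs five times.

(b) For every $\zeta>0$, it is NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most a $\zeta$ fraction can. This holds for biregular graphs whose degrees and alphabet sizes are bounded in terms of $\zeta$.

A *layering* of a graph is an integer function on its vertices that changes by at most one along each edge. Given positive integers $r_1,r_2,\dots$, the *Baker game* is played as follows. In round $j$, the first player either deletes a vertex or names a layering. In the latter case the opponent chooses at most $r_j$ consecutive layers, and all other vertices are deleted.

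**Proposition 3** ([8, Section 2]). Fix $t$ and a computable sequence $(r_j)$. On graphs with no $K_t$ minor, the first player has a polynomial time strategy that empties the graph in a bounded number of rounds.

**Proposition 4** (special case of [9, Lemma 2 and Corollary 2]). For every $t$ and $\delta\in(0,1)$ there is a $\beta$ with the following property. Let $Q$ have no $K_t$ minor, and let $X$ be a vertex set such that $Q-X$ has no edges. In polynomial time one can find a vertex set $Z$ with $|Z|\le\delta|X|$ such that every component of $Q-Z$ contains at most $\beta$ vertices of $X$.

### B. Related Work

Pequito, Kar and Pappas [10] proved that input-output co-design is NP-hard and solved it for irreducible systems. Constrained input selection has been studied through network flows [11], and through linear programming under conditions on the incidence matrix [12]. A 2-approximation is known for the different problem in which individual input links are bought [13]. We know of no earlier constant-factor lower bound for Problem 1 on planar or minor-free networks. The set cover reduction of [1] cannot supply one, because set cover has an approximation scheme on these networks (Lemma 5).

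Several ingredients below come from earlier work.

- Lemma 3 is Feige's maximum coverage construction [7], in the form that we need.
- The recursion in Lemma 4 follows the idea of Halperin and Krauthgamer [14] for group Steiner tree. Krishnaswamy and Sviridenko [15] iterate a coverage gap in a related way.
- Crossing gadgets that preserve determinants of digraphs appear in [16]. Lemma 2 uses the standard bound on clique minors of a planar graph with a vortex; see [17].
- Lemma 5 is Dvořák's version [8] of Baker's technique [18], with weights.
- Lemma 7 uses the local search potential of Buchbinder and Feldman [19], which develops that of Filmus and Ward [20]. Guarantees of this form for a submodular plus a linear objective are due to Sviridenko, Vondrák and Ward [21].

Our contributions are the two lower bounds, the planar lower bound, and the decomposition that makes the unit cost bound attainable.

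## III. Reducing Coloured Cover to Input-Output Selection

**Problem 2** (coloured cover). We are given items with costs, a list of nonempty item sets called *clauses*, and a colour $\chi(v)$ for each item $v$. Every colour is used. Find a cheapest set of items that meets every clause and contains an item of every colour.

We write $\mathrm{opt}$ for its optimum and assume that there are $M\ge2$ items.

**Definition 2.** An instance has *width at most $k$* if its clauses can be divided into blocks $1,\dots,s$, with item sets $W_1,\dots,W_s$ of size at most $k$, such that:

- the clauses of block $j$ are distinct subsets of $W_j$;
- each item belongs to a nonempty run of consecutive sets $W_j$;
- each $W_j$ contains an item that belongs to no earlier set.

The width places no restriction on the colours. The following construction carries them across the plane through the spanning condition.

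**Algorithm 1: a plant for a coloured cover instance with items $v_1,\dots,v_M$.**

1. Choose adjacent transpositions $\tau_1,\dots,\tau_L$ of $\{1,\dots,M\}$, with $L\le M^2$, that sort the items by colour. Thus, for $\pi=\tau_L\circ\dots\circ\tau_1$, each set $\{\pi(i):\chi(v_i)=\gamma\}$ is an interval. Let $\tau_0$ be the identity.
2. For each item create an input $u_i$ of cost $c(v_i)$. For each clause $F$ create a state $x_F$ with a self-loop, and add $u_i\to x_F$ whenever $v_i\in F$.
3. Create grid states $w_{i,j}$ for $1\le i\le M$ and $0\le j\le L$. Add the edges
$$u_i\to w_{i,0},\qquad w_{i,j-1}\to w_{i,j}\ \ (j\ge1),\qquad w_{i,j}\to w_{\tau_j(i),j}.$$
4. For each $i$ create states $z_i,z_i'$, and add $z_i\to z_i'$, $z_i'\to z_i$ and $z_i\to w_{i,0}$.
5. For each colour $\gamma$ create a state $x_\gamma$ without a self-loop. Add $w_{\pi(i),L}\to x_{\chi(v_i)}$ for every $i$.
6. Add a copy of the digraph built so far, with all edges reversed, sharing only the states $x_\gamma$. The copy of $u_i$ is an output $y_i$ of the same cost. Mark the other copies with hats.
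7. Add *auxiliary* inputs that drive all $z_i$ and $\hat x_F$, and auxiliary outputs that sense all $\hat z_i$ and $x_F$. Each costs one. In the *common* version there is one auxiliary input and one auxiliary output. In the *dedicated* version there is one for each of these states.

The construction takes polynomial time. Let $a$ be the number of auxiliary inputs.

**Lemma 1.** Let $I$ be a set of inputs and put $S=\{v_i:u_i\in I\}$.

(a) $I$ is a cover if and only if it contains all auxiliary inputs and $S$ meets every clause.

(b) $I$ is spanning if and only if $S$ contains every colour.

The same statements hold for outputs. Hence $c^\star=2(\mathrm{opt}+a)$.

*Proof.* The source components are $\{x_F\}$, $\{\hat x_F\}$ and $\{z_i,z_i'\}$, since every other state is reachable from some $z_i$. Only auxiliary inputs cover the last two kinds. The component $\{x_F\}$ is covered exactly by the inputs of the items in $F$. This proves (a).

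For an item $v_i$, put $i_0=i$ and $i_j=\tau_j(i_{j-1})$, so that $i_L=\pi(i)$.

Suppose that $\varphi$ assigns distinct in-neighbours to all states, using only states and inputs in $I$. Fix a colour $\gamma$. Then $\varphi(x_\gamma)=w_{i_L,L}$ for some item $v_i$ of colour $\gamma$.

Let $j\ge1$, and suppose that $w_{i_j,j}$ is assigned to a state outside column $j$. The state $w_{i_{j-1},j}$ has only the in-neighbours $w_{i_j,j}$ and $w_{i_{j-1},j-1}$, so it is assigned the latter. By descending induction, $w_{i,0}$ is assigned to a state outside column 0 and cannot use its self-loop. It cannot use $z_i$ either, because $z_i$ is the only in-neighbour of $z_i'$. Therefore $\varphi(w_{i,0})=u_i$, and $v_i\in S$.

Conversely, choose one item of $S$ of each colour. Every state other than the $x_\gamma$ lies on a unique self-loop or two-cycle. Start by assigning it its predecessor there. Then, for each chosen $v_i$, set
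$$\varphi(w_{i,0})=u_i,\qquad \varphi(w_{i_{j-1},j})=w_{i_{j-1},j-1}\ \ (1\le j\le L),\qquad \varphi(x_{\chi(v_i)})=w_{i_L,L}.$$
The change in column $j$ releases $w_{i_j,j}$, which the next step uses. For each $j$, different items have different indices $i_j$. The resulting assignment is therefore injective, which proves (b).

Reversing all edges and exchanging the two halves is a symmetry of the construction. This gives the statements for outputs, and Proposition 1 gives the formula for $c^\star$. ∎

Let $P$ be the network with all clause states and auxiliary vertices removed. Draw the two grids side by side, with the colour states between them. An edge within a column joins adjacent rows. Each colour state sees an interval of rows in each grid, and the paths through $z_i,z_i'$ and their copies are pendant. Thus $P$ can be drawn without crossings in a disc, with
$$u_1,\dots,u_M,\ y_M,\dots,y_1 \tag{1}$$
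on the boundary in this order.

**Lemma 2.** Suppose that the instance has width at most $k$, and number its items in order of first appearance in $W_1,\dots,W_s$. Put $\kappa=k+2^k$. The common version of Algorithm 1 gives a network with no $K_{3\kappa+7}$ minor. For fixed $k$, its three sub-problems can be solved exactly in polynomial time.

*Proof.* Call the vertices in (1) $b_1,\dots,b_{2M}$. Let $H_0$ be the graph on these vertices and the clause states of both halves, with the edges of Step 2 and their copies.

If $v_i$ first appears in $W_j$, let the bag $Y_i$ consist of the inputs of $W_j$ and the clause states of block $j$. Use the mirror images of these bags, in reverse order, for the outputs. By Definition 2, $Y_1,\dots,Y_{2M}$ is a path decomposition of $H_0$ with $b_i\in Y_i$ and $|Y_i|\le\kappa$.

Consider the branch sets of a $K_q$ minor of $P\cup H_0$. At most four of them avoid $H_0$, since those form a complete minor of the planar graph $P$. Discard them. Within each remaining branch set, contract every vertex outside $H_0$ into a boundary vertex, along a forest in $P$. Delete all unused vertices outside $H_0$. This turns $P$ into a set $P'$ of noncrossing edges on $b_1,\dots,b_{2M}$, and $P'\cup H_0$ has a $K_{q-4}$ minor.

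Extend $P'$ to a triangulation of the polygon $b_1\cdots b_{2M}$. Its triangles form a tree decomposition of that triangulation. Replace each triangle $b_ib_jb_l$ by $Y_i\cup Y_j\cup Y_l$. For any vertex of $H_0$, the indices of its bags form a path on the polygon, and the triangles meeting that path form a subtree. We therefore obtain a tree decomposition of $P'\cup H_0$ with bags of size at most $3\kappa$. Hence $q\le3\kappa+4$. The two auxiliary vertices increase this bound by at most two.

Finally, each of the two incidence graphs of the plant is the disjoint union of one half of $H_0$ and a star. It has bounded treewidth, so dynamic programming finds a cheapest cover. Cheapest spanning sets are found by the greedy algorithm for matroids. ∎

It will be convenient to specify clauses indirectly. A *menu* is a nonempty family of nonempty item sets, called *bundles*. A set of items satisfies the menu if it contains a bundle.

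Let $W$ be the union of the bundles. Take as a block of clauses all subsets of $W$ that meet every bundle. A set $S$ that contains a bundle meets all these clauses. If $S$ contains no bundle, then $W\setminus S$ is a clause that it misses. So the block is equivalent to the menu, and it has constant size when $|W|$ is bounded.

## IV. Inapproximability on Networks with an Excluded Minor

The *density* of a subset of a finite set is the fraction of the points that it contains.

### A. A Gap for Maximum Coverage

**Lemma 3** (after Feige [7]). For every $\eta\in(0,1)$ there is an integer $\Delta$ for which the following problem is NP-hard. We are given sets $S_{g,a}\subseteq\Omega$, indexed by $G\times\Sigma$, whose union is $\Omega$. With $\nu=|G|$, each set has size $D=|\Omega|/\nu$. Moreover $1/\eta\le D\le\Delta$, $|\Sigma|\le\Delta$, and each point lies in at most $\Delta$ sets. Distinguish the following cases.

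- **Yes:** for some $\Lambda:G\to\Sigma$, the sets $S_{g,\Lambda(g)}$ partition $\Omega$.
- **No:** for every $R\subseteq G\times\Sigma$, the union of the sets indexed by $R$ has density at most $1-e^{-|R|/\nu}+\eta$.

*Proof.* Choose integers $k\ge1+3/\eta$ and $\ell$ with $(1-1/k)^\ell\le\eta/3$. Apply Proposition 2(b) with $\zeta=\eta/(3k^2\ell^2)$. Let $d_1,d_2$ be the degrees on $G,G'$.

A point of $\Omega$ is a tuple $(g',g_1,\dots,g_k,f)$, where $g'\in G'$, each $g_i$ is a neighbour of $g'$, and $f:\Sigma'\to\{1,\dots,k\}$. Put this point in $S_{g,a}$ if $g$ is adjacent to $g'$ and $g_i=g$ for $i=f(\psi_{gg'}(a))$. Each set has size
$$D=d_1d_2^{k-1}k^{|\Sigma'|}=|\Omega|/\nu,$$
and each point lies in at most $k|\Sigma|$ sets. This gives the stated size bounds.

If $\Lambda$ satisfies all edges, then the point lies in $S_{g,\Lambda(g)}$ exactly when $g=g_{f(\Lambda(g'))}$. So these sets partition $\Omega$. In particular, an instance with a point in no set can be rejected immediately, and we may assume that the sets cover $\Omega$.

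Now suppose that at most a $\zeta$ fraction of the edges can be satisfied. Fix $R$, and put $R_g=\{a:(g,a)\in R\}$ and $\alpha=|R|/\nu$. Choose a point uniformly and let $X=\sum_i|R_{g_i}|$. By biregularity, $\mathbb E X=k\alpha$.

Say that indices $i\ne j$ *clash* if $R_{g_i}$ and $R_{g_j}$ both have size at most $\ell$ and their images in $\Sigma'$ intersect. A given pair clashes with probability at most $\ell^2\zeta$. To see this, label each $g$ uniformly from $R_g$. Independently, label each $g'$ by the image of a uniform label from the list of a uniform neighbour. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the clash probability.

Condition on $g',g_1,\dots,g_k$. The point is uncovered exactly when, for every $i$, the function $f$ avoids the value $i$ on the image of $R_{g_i}$. If these images are disjoint, this has probability at least $(1-1/k)^X$. In all cases, the probability is at least
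$$(1-1/k)^X-(1-1/k)^\ell-\mathbf 1[\text{some pair clashes}],$$
because this expression is nonpositive if there is a clash or a list longer than $\ell$. By Jensen's inequality, the uncovered density is at least $(1-1/k)^{k\alpha}-2\eta/3$. Finally,
$$(1-1/k)^{k\alpha}\ge e^{-\alpha}e^{-\alpha/(k-1)}\ge e^{-\alpha}-\frac{\alpha e^{-\alpha}}{k-1}\ge e^{-\alpha}-\frac\eta3. \qquad ∎$$

### B. Unit Costs

*Proof of Theorem 1, part 2.* Take an instance from Lemma 3 and put $N=|\Omega|$. For every $g,a$ and every $\omega\in S_{g,a}$, create a unit cost item $(g,a,\omega)$ of colour $\omega$. For each $g$ create a menu with the bundles
$$\{(g,a,\omega):\omega\in S_{g,a}\},\qquad a\in\Sigma.$$
Different menus use disjoint items, so the width is at most $\Delta^2$.

In the Yes case, the bundles given by $\Lambda$ form a feasible set of cost $N$.

In the No case, any feasible set contains one bundle for each $g$. These bundles have $N$ items in total, but at most $(1-1/e+\eta)N$ colours. Each missing colour requires another item. Hence $\mathrm{opt}\ge(1+1/e-\eta)N$.

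Apply the common version of Algorithm 1. Since $N\ge1/\eta$, Lemma 1 gives
$$c^\star\le2(1+\eta)N\quad\text{(Yes)},\qquad c^\star\ge2(1+1/e-\eta)N\quad\text{(No)}.$$
For small $\eta$ the gap exceeds $1+1/e-\varepsilon$. Lemma 2 supplies $t$ and the assertion about the sub-problems. ∎

### C. General Costs

To reach the factor 2, we arrange that the items which satisfy the menus carry almost none of the colours. For this we compose Lemma 3 with itself a constant number of times.

Fix a rational $\delta\in(0,1)$, and put
$$h=\lceil10/\delta^2\rceil,\qquad\eta=(h+1)^{-2}.$$
Take an instance from Lemma 3, and call the pairs $s\in G\times\Sigma$ *letters*. For each $\omega\in\Omega$, give the letters $s$ with $\omega\in S_s$ distinct numbers $j(\omega,s)\in\{1,\dots,\Delta\}$.

Let $\Omega_0$ be a single point, and let $\Omega_i=\Omega\times\Omega_{i-1}^{\Delta}$. For a word $\sigma$ of length $i$, define $T(\sigma)\subseteq\Omega_i$ recursively. The empty word has $T=\Omega_0$, and
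$$T(s\sigma)=\{(\omega,\xi_1,\dots,\xi_\Delta):\ \omega\in S_s,\ \xi_{j(\omega,s)}\in T(\sigma)\}.$$
By induction, the sets belonging to words of length $i$ have density $\nu^{-i}$ and together cover $\Omega_i$. Since $h$ and $\Delta$ are constants, $N=|\Omega_h|$ is polynomial in $|\Omega|$.

**Lemma 4.** (a) In the Yes case, the sets $T(\sigma)$ for words of length $h$ in the letters $(g,\Lambda(g))$ partition $\Omega_h$.

(b) In the No case, let $0\le i\le h$, and let $R$ be a prefix-closed set of words of length at most $i$. Write $R_j$ for its words of length $j$. Then $\bigcup_{\sigma\in R_i}T(\sigma)$ has density at most
$$\frac5{(i+1)^2}\sum_{j=0}^{i}\frac{|R_j|}{\nu^j}. \tag{2}$$

*Proof.* For (a), the coordinate $\omega$ determines the first letter $s$ uniquely. By induction, $\xi_{j(\omega,s)}$ determines the remaining letters.

We prove (b) by induction on $i$. It is clear if $i=0$ or $R$ is empty. Otherwise $|R_0|=1$. For a letter $s$, let $q_s$ be the density in $\Omega_{i-1}$ of $\bigcup_{\sigma:\,s\sigma\in R_i}T(\sigma)$. Applying the induction hypothesis to each set $\{\sigma:s\sigma\in R\}$ gives
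$$\frac1\nu\sum_sq_s\le\frac5{i^2}\sum_{j=1}^i\frac{|R_j|}{\nu^j}. \tag{3}$$

Given $\omega$, different letters containing $\omega$ inspect different coordinates $\xi_j$. A uniform point of $\Omega_i$ with first coordinate $\omega$ is therefore uncovered with probability
$$\prod_{s:\,\omega\in S_s}(1-q_s).$$
So the density to be bounded equals the expected density in $\Omega$ of a random union that includes each $S_s$ independently with probability $q_s$.

For $0<\theta\le1$ and $\alpha\ge0$, maximizing over $\alpha$ gives
$$1-e^{-\alpha}-\theta\alpha\le1-\theta+\theta\ln\theta\le(1-\theta)^2.$$
Take $\theta=i^2/(i+1)^2$. Then $(1-\theta)^2+\eta\le5/(i+1)^2$. By the No condition, a union of $\alpha\nu$ of the sets $S_s$ has density at most $\theta\alpha+5/(i+1)^2$. Take expectations in this linear bound and substitute (3). The result is (2). ∎

*Proof of Theorem 1, part 1.* We create two kinds of items.

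- Each word of length $i$, for $1\le i\le h$, is a *gate* of cost $\delta N/(h\nu^i)$. All gates have one additional colour, 0.
- Each pair $(\sigma,b)$, where $\sigma$ has length $h$ and $1\le b\le N/\nu^h$, is a *leaf* of cost one. Its colour is the $b$-th point of $T(\sigma)$ in a fixed ordering.

Create one menu for each $(g_1,\dots,g_h,b)$, giving $N$ menus in all. This menu has a bundle for each $(a_1,\dots,a_h)\in\Sigma^h$. With $\sigma=(g_1,a_1)\cdots(g_h,a_h)$, the bundle consists of the leaf $(\sigma,b)$ and the $h$ nonempty prefixes of $\sigma$.

Order the menus lexicographically. Each gate occurs in consecutive menus, and each leaf occurs in exactly one. The width is thus at most the constant $(h+1)\Delta^h$.

In the Yes case, buy all gates and leaves whose letters have the form $(g,\Lambda(g))$. They satisfy every menu, and they contain every colour by Lemma 4(a). There are $N$ leaves and $\nu^i$ gates of length $i$, so the cost is $(1+\delta)N$.

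In the No case, let $S$ be feasible with cost less than $2N$. Let $R$ consist of the words of length at most $h$ all of whose nonempty prefixes are gates in $S$. The cost of these gates gives $\sum_{j=1}^h|R_j|/\nu^j\le2h/\delta$. By Lemma 4(b), the union of the sets $T(\sigma)$ with $\sigma\in R_h$ has density at most
$$\frac{5(1+2h/\delta)}{(h+1)^2}\le\frac{10}{\delta(h+1)}\le\delta.$$
Choose a bundle contained in $S$ from each menu. This gives $N$ distinct leaves whose words belong to $R_h$. They have at most $\delta N$ colours, so $S$ contains at least $(1-\delta)N$ further leaves. Hence $\mathrm{opt}\ge(2-\delta)N$.

Apply the common version of Algorithm 1. Since $N\ge1/\eta\ge1/\delta$, Lemma 1 gives
$$c^\star\le2(1+2\delta)N\quad\text{(Yes)},\qquad c^\star\ge2(2-\delta)N\quad\text{(No)}.$$
For small $\delta$ the gap exceeds $2-\varepsilon$. Lemma 2 completes the proof. ∎

## V. Approximating Input-Output Selection on Networks with an Excluded Minor

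By Proposition 1, inputs and outputs can be treated separately. We describe the input side and assume $\varepsilon\le1$. The only property of the network that we use is that its incidence graphs have no $K_t$ minor.

### A. General Costs

**Lemma 5.** For fixed $t$ and $\varepsilon$, a cover of cost at most $1+\varepsilon$ times the minimum can be found in polynomial time.

*Proof.* Play the Baker game on $H$ with $r_j=\ell_j+2$, where $\ell_j=\lceil2^{j+2}/\varepsilon\rceil$. A *task* at the start of round $j$, with current graph $H'$, specifies two kinds of demands:

- some source component vertices of $H'$, called local demands;
- at most $j-1$ sets of inputs of $H'$, called pending demands.

A solution is a set of inputs of $H'$ that covers each local demand and meets each pending demand. Initially all source components are local demands. By backward induction, we solve every task within the factor $\prod_{i\ge j}(1+2/\ell_i)$ or detect that it is infeasible. Tasks on the empty graph are trivial.

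If the strategy deletes an input, try both buying it and discarding it, and update the demands. If it deletes a source component that is a local demand, make the neighbourhood of that component a pending demand. Neither step loses anything.

Suppose that the strategy names a layering. For each of the $\ell_j$ offsets, divide the layers into consecutive *cores* of length $\ell_j$. Extend each core by one layer at each end to form a *window*. For every nonempty window and every sublist of the pending demands, recursively solve the following task on that window: its local demands are those in the core, and its pending demands are the sets of the sublist, intersected with the window.

Dynamic programming over windows and sublists finds the cheapest way to distribute the pending demands among the windows. Return the union of the corresponding solutions, for the best offset. This union is feasible.

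An optimal solution, restricted to the windows, solves their tasks for some distribution of the pending demands. Each input lies in two windows for at most two offsets, and in one window otherwise. So for some offset the restrictions cost at most $1+2/\ell_j$ times the optimum in total. This completes the induction.

The overall factor is at most $e^{\varepsilon/2}\le1+\varepsilon$. By Proposition 3, the recursion has bounded depth, and its branching is polynomial. ∎

*Proof of Theorem 2, part 1.* Take the union of the cover from Lemma 5 and a cheapest spanning set. It is a spanning cover. The two sets cost at most $1+\varepsilon$ times and at most once the cost of an optimal spanning cover, respectively. Do the same for outputs. ∎

### B. Unit Costs

Any cover $T$ extends to a spanning cover by adding $d-r(T)$ inputs. We therefore look for a cover that makes $|T|-r(T)$ small. Fix $\delta\in(0,1)$ and a positive integer $\ell$, and put $\theta=(1+1/\ell)^{-\ell}$.

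**Algorithm 2: input selection with unit costs.**

1. Use Lemma 5 to find a cover $X$ of at most twice the minimum size. Assign each source component to an input of $X$ that covers it.
2. In $H$, contract each source component into its assigned input. This gives a graph $Q$ on the inputs, with $Q-X$ edgeless. Obtain $Z$ and $\beta$ from Proposition 4, and put $b=\lceil\beta/\delta\rceil$.
3. For each component $C$ of $Q-Z$, let $\mathcal B_C$ be the set of source components that are assigned to $C\cap X$ and are not covered by $Z$. An *option* for $C$ is a subset of $C$ of size at most $b$ that covers $\mathcal B_C$.
4. Give each $C$ an option $T_C$, initially $C\cap X$, and a label in $\{1,\dots,\ell\}$. For a set $E$ of labels, let $A_E$ be the union of $Z$ and the options whose labels lie in $E$. Let $a_s$ be the average of $r(A_E)$ over $|E|=s$. Define
$$\Psi=\sum_{s=1}^{\ell}\frac{\omega_s}{s}\,a_s-\sum_C|T_C|,\qquad\omega_s=(1+1/\ell)^{s-1-\ell}.$$
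5. While changing the option and label of a single component increases $\Psi$, make such a change.
6. Put $T=Z\cup\bigcup_CT_C$. Add $d-r(T)$ inputs to make it spanning, and return the result.

The set $T$ is a cover, because every source component is covered by $Z$ or belongs to some $\mathcal B_C$. There are polynomially many options. The potential $\Psi$ has absolute value $O(m)$ and is an integer multiple of a positive constant that depends only on $\ell$. Hence the algorithm runs in polynomial time.

Let $O$ be a smallest spanning cover.

**Lemma 6.** There are options $O_C$ such that $O'=Z\cup\bigcup_CO_C$ satisfies
$$|Z|+\sum_C|O_C|+d-r(O')\le(1+3\delta)|O|.$$

*Proof.* An input that covers a member of $\mathcal B_C$ is not in $Z$. In $Q$ it is equal or adjacent to an input of $C$, so it belongs to $C$. Thus $O\cap C$ covers $\mathcal B_C$.

If $|O\cap C|\le b$, take $O_C=O\cap C$. Otherwise call $C$ *large* and take $O_C=C\cap X$, so that $|O_C|\le\beta\le\delta|O\cap C|$. Every input of $O\setminus O'$ lies in a large component. Since $r(O)=d$,
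$$d-r(O')\le\sum_{C\text{ large}}|O\cap C|.$$
It follows that $\sum_C|O_C|+d-r(O')\le(1+\delta)|O|$. Finally, $|Z|\le\delta|X|\le2\delta|O|$. ∎

**Lemma 7.** When Step 5 ends,
$$r(T)-\sum_C|T_C|\ge(1-\theta)\,r(O')-\sum_C|O_C|.$$

*Proof.* Let $A_E^C$ be $A_E$ with the option of $C$ omitted. Consider the change that gives $C$ the option $O_C$ and the label $j$. By submodularity, it changes $r(A_E)$ by at least
$$\mathbf 1[j\in E]\,\big(r(A_E\cup O_C)-r(A_E)\big)-\big(r(A_E)-r(A_E^C)\big).$$
Submodularity and monotonicity also give
$$\sum_C\big(r(A_E\cup O_C)-r(A_E)\big)\ge r(O')-r(A_E),$$
$$\sum_C\big(r(A_E)-r(A_E^C)\big)\le\sum_{i\in E}\big(r(A_E)-r(A_{E\setminus\{i\}})\big).$$
Summed over $C$ and averaged over $j$, the change in $a_s$ is therefore at least
$$\frac s\ell\big(r(O')-a_s\big)-s(a_s-a_{s-1}).$$
None of these changes increases $\Psi$. Hence
$$0\ge\frac{r(O')}{\ell}\sum_{s=1}^\ell\omega_s-\sum_{s=1}^\ell\omega_s\big((1+1/\ell)a_s-a_{s-1}\big)-\sum_C|O_C|+\sum_C|T_C|.$$
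Here $\sum_s\omega_s/\ell=1-\theta$. The second sum telescopes to $a_\ell-\theta a_0$, which is at most $r(T)$. This proves the lemma. ∎

*Proof of Theorem 2, part 2.* By Lemmas 7 and 6, the returned set has size
$$|Z|+\sum_C|T_C|+d-r(T)\ \le\ |Z|+\sum_C|O_C|+d-r(O')+\theta\,r(O')\ \le\ (1+3\delta)|O|+\theta d.$$
Take $\delta=\varepsilon/6$, and take $\ell$ large enough that $\theta\le1/e+\varepsilon/2$. Since $d\le|O|$, the size is at most
$$(1+\varepsilon)|O|+d/e\le(1+1/e+\varepsilon)|O|.$$
Apply the same algorithm to the outputs. ∎

## VI. Special Cases

### A. Planar Networks

**Theorem 3.** There is an $\varepsilon_1>0$ such that approximating Problem 1 within $1+\varepsilon_1$ is NP-hard on planar networks with unit costs and maximum degree at most 14. This holds on instances whose three sub-problems can be solved exactly in polynomial time.

*Proof.* Take a formula from Proposition 2(a), with $\nu$ variables and $5\nu/3$ clauses. For each variable create twelve unit cost items in a cycle. The twelve consecutive pairs are the clauses of Problem 2. A set meeting all these pairs has at least six items. If it has exactly six, it consists of all odd or all even positions, which we read as true or false.

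Associate positions $2l-1$ and $2l$ with the $l$-th occurrence of the variable, for $1\le l\le5$. The position whose truth value satisfies that occurrence is coloured by the formula clause containing it. The other seven items receive a colour private to the variable. Positions 11 and 12 ensure that either truth value supplies this private colour.

A satisfying assignment gives $\mathrm{opt}=6\nu$. Conversely, suppose that a feasible set has $6\nu+s$ items. All but at most $s$ variables then have exactly six items, and so have a truth value. These values satisfy every formula clause that avoids the exceptional variables, so at most $5s$ clauses fail. In the No case, $s\ge\varepsilon_0\nu/3$.

Number the items of each variable consecutively and apply the dedicated version of Algorithm 1, which has $a=24\nu$. The clause states can be drawn outside the disc containing $P$. For each variable and each half, they lie on eleven short arcs and one arc that encloses them. The auxiliary vertices are pendant, so the network is planar. Colour states have degree at most 14, and all other vertices have degree at most 3.

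By Lemma 1, the optimum is $60\nu$ in the Yes case and at least $60\nu+2\varepsilon_0\nu/3$ in the No case. Any $\varepsilon_1<\varepsilon_0/90$ will do. Each input or output covers at most two components, so the two covering sub-problems are edge cover problems and can be solved in polynomial time. ∎

### B. The Three-Way Split with Unit Costs

**Theorem 4.** There are unit cost instances with no $K_{25}$ minor on which every union of optimal solutions to the three sub-problems costs at least $(2-o(1))\,c^\star$ as the number of states grows.

*Proof.* Place $2N-1$ items on a path, with consecutive pairs as clauses. Give the odd items the colours $1,\dots,N$, and give every even item colour 1. The width is 2, so by Lemma 2 the common version of Algorithm 1 has no $K_{25}$ minor.

The odd items form an optimal solution, so $c^\star=2(N+1)$. The unique smallest set meeting all clauses consists of the $N-1$ even items. Every set containing all colours includes the $N-1$ odd items with colours $2,\dots,N$. By Lemma 1, the union costs at least $2(2N-1)$. ∎

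## VII. Conclusion

Under complete feedback, excluding a fixed minor from the open-loop network reduces the logarithmic ratio of [1] to a constant. Unless P = NP, the infimum of the ratios achievable for every excluded minor is exactly 2 for general costs and exactly $1+1/e$ for unit costs. These lower bounds come from the interaction between covering and matching, since each sub-problem of the hard instances is easy by itself. The same interaction rules out an approximation scheme on planar networks. The exact planar thresholds remain open.
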